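# Why does posterior sampling work? A short proof of Bayesian recovery with general distributions

Claude

*Autonomous unpublished manuscript*

## Abstract

Adcock and Huang bounded the error of posterior sampling in linear inverse problems with a misspecified prior and general operator and noise distributions. We give a self-contained proof of their theorem in about one page. It rests on a consequence of Bayes' rule: when the prior is correct, a posterior sample is independent of the measurement matrix, and its residual is distributed as the noise. The assumed concentration bounds therefore apply to the sample itself. A change of measure, a union bound and the triangle inequality then finish the argument. No decomposition of the priors or total variation estimate is needed. The resulting bound is also sharper, since the approximate covering number multiplies only one term instead of three.

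## 1 Introduction

Many problems in imaging and signal processing ask for a vector $x^*\in\mathbb R^n$, given a matrix $A\in\mathbb R^{m\times n}$ and noisy data
$$
y=Ax^*+e .
$$
In the Bayesian formulation, $x^*$, $A$ and $e$ are independent, with laws $\mathcal R$, $\mathcal A$ and $\mathcal E$. One has access only to an approximation $\mathcal P$ of $\mathcal R$, such as a trained generative model, and reconstructs $x^*$ by drawing $\hat x$ from the posterior $\mathcal P(\cdot\,|\,y,A)$.

Adcock and Huang [1, Thm. 3.1] proved a non-asymptotic guarantee for this procedure with general $\mathcal R,\mathcal P,\mathcal A,\mathcal E$. Their hypotheses control the action of $A$ on one fixed vector at a time. Since $\hat x$ is computed from $A$, these hypotheses appear to say nothing about it, and the proof in [1] goes indirectly through distances between the measurement distributions of various pieces of $\mathcal P$. This raises a question: *can the concentration hypotheses be applied directly to the reconstruction $\hat x$?*

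### 1.1 Overview

They can, and doing so reduces the proof to three steps.

**(i) Change of measure.** Couple $x^*\sim\mathcal R$ with a nearby $z\sim\mathcal P$. Outside an event of small probability, the density of the actual experiment is at most a constant times that of an *ideal* experiment, in which the data are generated from $z$.

**(ii) Resampling.** In the ideal experiment, $(\hat x,A,y)$ and $(z,A,y)$ have the same law. Hence $\hat x$ is independent of $A$, and $y-A\hat x\sim\mathcal E$. A union bound now shows that $A$ is unlikely to shrink any of the vectors joining $\hat x$ to the centres of an approximate cover.

**(iii) Triangle inequality.** Let $s$ be a centre near $z$. Both $A\hat x$ and $As$ are near $y$, so $A(\hat x-s)$ is small. By (ii), so is $\hat x-s$.

The general statement is Theorem 3.1. Here is its form for Gaussian noise and bounded operators, which sharpens [1, Thm. 1.1]. The notation is defined in §2.

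**Theorem 1.1 (Simplified main result).** *Let $1\le p\le\infty$, $0<\delta<1$ and $\eta,\sigma,\theta>0$. Assume that $\mathcal E=\mathcal N(0,\frac{\sigma^2}{m}I)$, that $\|A\|\le\theta$ almost surely, and that $W_p(\mathcal R,\mathcal P)\le\sigma\delta^{1/p}/(2m\theta)$. Put $D=\operatorname{supp}\mathcal P-\operatorname{supp}\mathcal P$. For every $d\ge\max\{2,1/\theta\}$,*
$$
\mathbb P\big[\|x^*-\hat x\|\ge(3d^2+1)(\eta+\sigma)\big]\le 2\delta+4\,\mathrm{Cov}_{\eta,\delta}(\mathcal P)\,C_{\mathsf{low}}(1/d;D)+4\,C_{\mathsf{upp}}(d;D)+9\,\mathrm e^{-m/2}.
$$

The requirement $d\ge1/\theta$ excludes only a degenerate case. If it fails and $\mathcal P$ is not a point mass, then $C_{\mathsf{low}}(1/d;D)\ge1$ and the inequality is trivial.

### 1.2 Significance

**1.** The proof in [1, App. C] uses seven lemmas. It glues two couplings, splits both priors into mixtures, splits $\mathcal P$ again into three parts around each centre, and estimates total variation distances between the images of these parts. The proof in §A.1 uses one coupling and two events, and has no auxiliary lemmas.

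**2.** The theorem of [1] is recovered in full (Corollary 3.2). This includes every $1\le p\le\infty$, a cover of either prior, concentration on the same restricted sets, and the stated constants.

**3.** In the new bound, the covering number multiplies only the lower concentration bound for $\mathcal A$. The upper tails of the operator and the noise no longer have to compensate for it.

### 1.3 Related work

Approximate covering numbers, and the recovery theorem for Gaussian matrices and noise, are due to Jalal, Karmalkar, Dimakis and Price [4]. The general theorem and the bounds in §2.3 are due to Adcock and Huang [1], whose proof follows the plan of [4]. Rowbottom et al. [8] extend this framework to Hilbert spaces and sensor placement. Ma, Wu and Liu [6] prove a one-bit analogue, using a decomposition of the priors and a test for each ball of the cover.

Step (i) is not new. It condenses the Markov truncation and density comparison of [4, Lems. A.1 and 3.3], as generalized in [1]. Step (iii) is the usual restricted eigenvalue argument of compressed sensing; see, e.g., [2].

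The equality of laws in step (ii) is also well known, under the name *Nishimori identity* [5, 7]. Its closest use to ours is by Jalal et al. [3, Thm. 3.4], who show that posterior sampling with the correct prior matches any other estimator up to a factor of two in error and failure probability. We use neither that result nor an auxiliary estimator. Our contribution is to use the identity to make $\hat x$ independent of $A$, which removes the separation and decomposition arguments of [1, 4]. We know of no earlier proof of the theorem along these lines.

## 2 Preliminaries

### 2.1 Notation

All distributions are Borel probability measures. We write $\|\cdot\|$ for the Euclidean norm and the induced operator norm. For $X,X'\subseteq\mathbb R^n$, the set $B_r(X)$ is the union of the closed balls of radius $r$ centred in $X$, and $X-X'=\{x-x':x\in X,\ x'\in X'\}$.

For $1\le p\le\infty$, the Wasserstein distance $W_p(\mathcal R,\mathcal P)$ is the infimum of the $L^p(\Pi)$-norm of $\|x-z\|$ over all couplings $\Pi$ of $\mathcal R$ and $\mathcal P$. As in [1], we use the standard fact that this infimum is attained. Indeed, the couplings form a weakly compact set on which the norm is lower semicontinuous. See [9, Thm. 4.1] for $p<\infty$; the $L^\infty$-norm is the supremum of these norms. When $p=\infty$, we set $\delta^{1/p}=1$ for all $\delta\ge0$.

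The *posterior* $\mathcal P(\cdot\,|\,y,A)$ is a regular conditional distribution of $z$ given $(y,A)$ in the model
$$
(z,A,e)\sim\mathcal P\otimes\mathcal A\otimes\mathcal E,\qquad y=Az+e. \tag{2.1}
$$
Any version of it may be used.

### 2.2 Approximate covering numbers

**Definition 2.1 (Approximate covering number [1, 4]).** For a distribution $\mathcal M$ on $\mathbb R^n$, the number $\mathrm{Cov}_{\eta,\delta}(\mathcal M)$ is the least cardinality of a set $S\subseteq\operatorname{supp}\mathcal M$ with $\mathcal M(B_\eta(S))\ge1-\delta$.

### 2.3 Bounds for $\mathcal A$ and $\mathcal E$

The following constants are those of [1], with $\mathcal A$ and $\mathcal E$ suppressed from the notation.

**Definition 2.2 (Concentration bounds for $\mathcal A$).** For $D\subseteq\mathbb R^n$ and $A\sim\mathcal A$, we denote by $C_{\mathsf{low}}$, $C_{\mathsf{upp}}$ and $C_{\mathsf{abs}}$ any nonnegative constants such that, for every nonzero $x\in D$,
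$$
\begin{aligned}
\mathbb P[\|Ax\|\le t\|x\|]&\le C_{\mathsf{low}}(t;D),\\
\mathbb P[\|Ax\|\ge t\|x\|]&\le C_{\mathsf{upp}}(t;D),\\
\mathbb P[\|Ax\|>t]&\le C_{\mathsf{abs}}(r,t;D)\qquad\text{if }\|x\|\le r.
\end{aligned}
$$

The wording in [1] does not exclude $x=0$, which read literally forces $C_{\mathsf{low}},C_{\mathsf{upp}}\ge1$ whenever $0\in D$. Excluding it only enlarges the family of admissible constants, so our results cover both readings.

If $X$ is a random vector that is independent of $A$ and lies in $D$ almost surely, then conditioning on $X$ gives
$$
\mathbb P[\|AX\|<t\|X\|]\le C_{\mathsf{low}}(t;D),\qquad \mathbb P[\|AX\|>t\|X\|]\le C_{\mathsf{upp}}(t;D). \tag{2.2}
$$
The inequalities defining these events are strict, so $X=0$ contributes nothing.

**Definition 2.3 (Concentration and density shift bounds for $\mathcal E$).** We denote by $D_{\mathsf{upp}}(t)$ any upper bound for $\mathbb P_{e\sim\mathcal E}[\|e\|\ge t]$. If $\mathcal E$ has a density $p_{\mathcal E}$, we denote by $D_{\mathsf{shift}}(r,\tau)$ any nonnegative constant such that
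$$
p_{\mathcal E}(u)\le D_{\mathsf{shift}}(r,\tau)\,p_{\mathcal E}(v)\qquad\text{whenever }\|u\|\le\tau\text{ and }\|u-v\|\le r .
$$
The value $+\infty$ is allowed, in which case bounds involving it are vacuous.

## 3 Main results

Throughout this section, $x^*\sim\mathcal R$, $A\sim\mathcal A$ and $e\sim\mathcal E$ are independent, $y=Ax^*+e$, and $\hat x\sim\mathcal P(\cdot\,|\,y,A)$. As in [1], the noise has a density whenever $D_{\mathsf{shift}}$ appears.

**Theorem 3.1.** *Let $1\le p\le\infty$, $0\le\delta<1$ and $\varepsilon,\eta,\sigma,t,c',d>0$. Assume that*
$$
W_p(\mathcal R,\mathcal P)\le\varepsilon\qquad\text{and}\qquad\rho:=\varepsilon/\delta^{1/p}\le\sigma .
$$
*Let $\mathcal M$ be either $\mathcal P$ or $\mathcal R$, with $N:=\mathrm{Cov}_{\eta,\delta}(\mathcal M)<\infty$, and put*
$$
D_1=\big(B_\rho(\operatorname{supp}\mathcal P)\cap\operatorname{supp}\mathcal R\big)-\operatorname{supp}\mathcal P,\qquad D_2=\operatorname{supp}\mathcal P-\operatorname{supp}\mathcal M .
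$$
*Then*
$$
\begin{aligned}
\mathbb P\big[\|x^*-\hat x\|\ge(3d^2+1)(\eta+\sigma)\big]\le{}&2\delta+C_{\mathsf{abs}}(\rho,t\rho;D_1)+D_{\mathsf{upp}}(c'\sigma)\\
&+D_{\mathsf{shift}}(t\rho,c'\sigma)\big[N\,C_{\mathsf{low}}(1/d;D_2)+C_{\mathsf{upp}}(d;D_2)+2D_{\mathsf{upp}}(d\sigma)\big].
\end{aligned}\tag{3.1}
$$

The proof is in §A.1. The main theorem of [1] follows by comparing terms.

**Corollary 3.2 (Adcock and Huang [1, Thm. 3.1]).** *Let $1\le p\le\infty$, $0\le\delta\le1/4$, $\varepsilon,\eta,t>0$, $c,c'\ge1$ and $\sigma\ge\rho:=\varepsilon/\delta^{1/p}$. Assume that $W_p(\mathcal R,\mathcal P)\le\varepsilon$ and that*
$$
\min\{\log\mathrm{Cov}_{\eta,\delta}(\mathcal R),\ \log\mathrm{Cov}_{\eta,\delta}(\mathcal P)\}\le k
$$
*for some $k\in\mathbb N$. Define $D_1,D_2$ as above, with $\mathcal M=\mathcal P$ if $\mathcal P$ attains this minimum and $\mathcal M=\mathcal R$ otherwise. Then*
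$$
\begin{aligned}
&\mathbb P\big[\|x^*-\hat x\|\ge(c+2)(\eta+\sigma)\big]\le2\delta+C_{\mathsf{abs}}(\rho,t\rho;D_1)+D_{\mathsf{upp}}(c'\sigma)\\
&\qquad+2D_{\mathsf{shift}}(t\rho,c'\sigma)\,\mathrm e^k\left[C_{\mathsf{low}}\Big(\tfrac{2\sqrt2}{\sqrt c};D_2\Big)+C_{\mathsf{upp}}\Big(\tfrac{\sqrt c}{2\sqrt2};D_2\Big)+2D_{\mathsf{upp}}\Big(\tfrac{\sqrt c\,\sigma}{2\sqrt2}\Big)\right].
\end{aligned}
$$

*Proof.* Take $d=\sqrt{c/8}$ in Theorem 3.1, and use $3d^2+1\le c+2$ and $1\le N\le\mathrm e^k$. ∎

It is asked in [1, §5] whether the density shift assumption can be removed. The next two remarks bear on this question. Neither is used in the proofs.

**Remark 3.3 (Exact priors).** If $\mathcal R=\mathcal P$, the noise need not have a density. In §A.1, take $z=x^*$, let $\mathbb Q=\mathbb P$ be the law of the experiment, and put $G=\{\|x^*-s\|\le\eta\}$. Steps 2 and 3 then give, for every $\mathcal E$,
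$$
\mathbb P\big[\|x^*-\hat x\|\ge(3d^2+1)(\eta+\sigma)\big]\le\delta+N\,C_{\mathsf{low}}(1/d;D_2)+C_{\mathsf{upp}}(d;D_2)+2D_{\mathsf{upp}}(d\sigma).
$$

**Remark 3.4 (Inexact priors).** In general, $D_{\mathsf{shift}}$ cannot be replaced in (3.1) by a constant $K$ independent of $\mathcal E$. Let $m=n=1$ and $A=1$. Let $\mathcal P$ be uniform on $\{0,100\}$ and $\mathcal R$ be uniform on $\{1,100\}$. With $\xi$ uniform on $[-\frac13,\frac13]$, let the noise be $\xi$ with probability $1-\gamma$ and $\xi-99$ with probability $\gamma>0$.

Take $p=\infty$, $\delta=0$, $d=2$ and $\varepsilon=\eta=\sigma=t=c'=1$. All three bounds for $\mathcal A$ may be taken to be zero, so (3.1) would give $\mathbb P[|x^*-\hat x|\ge26]\le(1+2K)\gamma$. However, with probability $(1-\gamma)/2$ we have $x^*=1$ and $y\in[\frac23,\frac43]$. In the model (2.1), such data arise only from $z=100$, so $\hat x=100$. This is a contradiction for small $\gamma$.

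## 4 Limitations and future work

First, we have simplified only the general theorem. Applying it to particular matrices and priors still requires concentration and covering estimates, such as those in [1, Apps. A and B]. Since the product $N\,C_{\mathsf{low}}$ remains, the argument does not remove the quadratic bottleneck for subsampled orthogonal transforms described in [1].

Second, Remark 3.4 shows that some regularity of the noise is needed when $\mathcal R\ne\mathcal P$, but not that Definition 2.3 is the weakest useful condition. The density shift bound enters the proof only through (A.2), so other comparisons between the actual and ideal experiments could be tried there.

## A Proofs of Theorems 1.1 and 3.1

We prove the general result first, following steps (i)–(iii) of §1.1, and then specialize it.

### A.1 Proof of Theorem 3.1

We may assume that $K:=D_{\mathsf{shift}}(t\rho,c'\sigma)$ is finite. Let $\Pi$ be a $W_p$-optimal coupling of $\mathcal R$ and $\mathcal P$. On the space of tuples $(x^*,z,A,y,\hat x)$, consider the measure
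$$
\mathrm d\nu=\mathcal P(\mathrm d\hat x\,|\,y,A)\;\mathrm dy\;\mathcal A(\mathrm dA)\;\Pi(\mathrm dx^*,\mathrm dz)
$$
and the two probability measures
$$
\mathrm d\mathbb P=p_{\mathcal E}(y-Ax^*)\,\mathrm d\nu,\qquad \mathrm d\mathbb Q=p_{\mathcal E}(y-Az)\,\mathrm d\nu .
$$
Thus $\mathbb P$ is the experiment in the theorem, with an extra variable $z$, while $\mathbb Q$ generates the data from $z$ instead of $x^*$. Under both, $(x^*,z)$ has law $\Pi$ and is independent of $A$.

Choose $S\subseteq\operatorname{supp}\mathcal M$ with $|S|=N$ and $\mathcal M(B_\eta(S))\ge1-\delta$. Put $w=z$ if $\mathcal M=\mathcal P$ and $w=x^*$ otherwise, so that $w\sim\mathcal M$. Let $s$ be the point of $S$ nearest to $w$, with ties broken in a fixed order.

*Step 1. Change of measure.* Let $G$ be the event that
$$
\|x^*-z\|\le\rho,\qquad\|w-s\|\le\eta,\qquad\|A(x^*-z)\|\le t\rho,\qquad\|y-Ax^*\|\le c'\sigma .
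$$
Under $\mathbb P$, the first condition fails with probability at most $\delta$. This is Markov's inequality if $p<\infty$, and the probability is zero if $p=\infty$. The second fails with probability at most $\delta$, by the choice of $S$. When the first holds, $x^*-z$ lies in $D_1$ almost surely. Conditioning on $(x^*,z)$ therefore shows that the first holds and the third fails with probability at most $C_{\mathsf{abs}}(\rho,t\rho;D_1)$. Finally, $y-Ax^*\sim\mathcal E$. Hence
$$
\mathbb P(G^c)\le2\delta+C_{\mathsf{abs}}(\rho,t\rho;D_1)+D_{\mathsf{upp}}(c'\sigma). \tag{A.1}
$$
On $G$, the last two conditions and Definition 2.3 give $p_{\mathcal E}(y-Ax^*)\le K\,p_{\mathcal E}(y-Az)$. Integrating against $\nu$ yields
$$
\mathbb P(G\cap F)\le K\,\mathbb Q(F)\qquad\text{for every event }F. \tag{A.2}
$$

*Step 2. Resampling.* Under $\mathbb Q$, the triple $(z,A,y)$ follows the model (2.1). So $z$ and $\hat x$ both have conditional law $\mathcal P(\cdot\,|\,y,A)$ given $(y,A)$, and $(\hat x,A,y)$ has the same law as $(z,A,y)$. Consequently, under $\mathbb Q$,
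$$
(\hat x,\ A,\ y-A\hat x)\ \overset{\text{law}}{=}\ (z,\ A,\ y-Az)\ \sim\ \mathcal P\otimes\mathcal A\otimes\mathcal E. \tag{A.3}
$$
Let $H$ be the event that
$$
\begin{gathered}
\|y-Az\|\le d\sigma,\qquad\|y-A\hat x\|\le d\sigma,\qquad\|A(z-s)\|\le d\|z-s\|,\\
\|\hat x-s'\|\le d\,\|A(\hat x-s')\|\quad\text{for all }s'\in S .
\end{gathered}
$$
By (A.3), each of the first two conditions fails with $\mathbb Q$-probability at most $D_{\mathsf{upp}}(d\sigma)$. The vector $z-s$ is independent of $A$, being a function of $(x^*,z)$. For each fixed $s'\in S$, the vector $\hat x-s'$ is independent of $A$ by (A.3). All these vectors lie in $D_2$ almost surely, so (2.2) and a union bound give
$$
\mathbb Q(H^c)\le2D_{\mathsf{upp}}(d\sigma)+C_{\mathsf{upp}}(d;D_2)+N\,C_{\mathsf{low}}(1/d;D_2). \tag{A.4}
$$

*Step 3. Triangle inequality.* We have $A(\hat x-s)=A(z-s)+(y-Az)-(y-A\hat x)$. Therefore, on $H$,
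$$
\|x^*-\hat x\|\le\|x^*-s\|+d\,\|A(\hat x-s)\|\le\|x^*-s\|+d^2\big(\|z-s\|+2\sigma\big). \tag{A.5}
$$
On $G$, both $x^*$ and $z$ are within $\eta+\rho\le\eta+\sigma$ of $s$. So on $G\cap H$,
$$
\|x^*-\hat x\|\le\eta+\sigma+d^2(\eta+3\sigma)<(3d^2+1)(\eta+\sigma).
$$
By (A.2), the probability in (3.1) is thus at most
$$
\mathbb P(G^c)+\mathbb P(G\cap H^c)\le\mathbb P(G^c)+K\,\mathbb Q(H^c).
$$
Substituting (A.1) and (A.4) gives (3.1). ∎

### A.2 Proof of Theorem 1.1

Take $\mathcal M=\mathcal P$, $t=\theta$, $c'=2$ and $\varepsilon=\sigma\delta^{1/p}/(2m\theta)$. Then $D_2=D$ and $\rho=\sigma/(2m\theta)\le d\sigma/2$.

The bound (3.1) holds here even if $\rho>\sigma$. Indeed, §A.1 used $\rho\le\sigma$ only to bound the right side of (A.5). Since now $w=z$, on $G$ that side is at most
$$
\eta+d\sigma/2+d^2(\eta+2\sigma)<(3d^2+1)(\eta+\sigma).
$$

It remains to evaluate the constants. As $\|A\|\le\theta$, we may take $C_{\mathsf{abs}}(\rho,\theta\rho;D_1)=0$. If $\|u\|\le2\sigma$ and $\|u-v\|\le\theta\rho=\sigma/(2m)$, then
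$$
\frac{p_{\mathcal E}(u)}{p_{\mathcal E}(v)}=\exp\Big(\frac{m(\|v\|^2-\|u\|^2)}{2\sigma^2}\Big)\le\exp\Big(1+\frac1{8m}\Big)<4,
$$
so we may take $D_{\mathsf{shift}}(\theta\rho,2\sigma)=4$. Finally, $\mathbb E\exp\big(m\|e\|^2/(4\sigma^2)\big)=2^{m/2}$, and Markov's inequality gives
$$
\mathbb P[\|e\|\ge2\sigma]\le2^{m/2}\mathrm e^{-m}\le\mathrm e^{-m/2}.
$$
Since $d\ge2$, we may take $D_{\mathsf{upp}}(2\sigma)=D_{\mathsf{upp}}(d\sigma)=\mathrm e^{-m/2}$. Inserting these values into (3.1) proves the theorem. ∎
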